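\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{step}{Step}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TDFP}{\mathrm{TDFP}}

\title{Where the Gap between SVRG and TD-SVRG Cannot Be Closed:\\ A Complexity Dichotomy for TD Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference (TD) learning with the squared loss is a gradient splitting, and for this reason its variance-reduced version is as fast as SVRG. In practice TD is often run with other losses, output nonlinearities or rescaled targets. We determine for which scalar update rules a TD fixed point can be computed efficiently, by any algorithm, from on-policy data with linear features. Under two mild assumptions there are three tractable kinds of rule: affine rules, rules that do not bootstrap, and rules that satisfy a telescoping inequality generalizing gradient splitting. For every other rule, finding a fixed point of projected TD is PPAD-hard. For a convex loss with extreme curvatures $a$ and $b$, the boundary is the discount factor $2\sqrt{ab}/(a+b)$. Below it TD-SVRG converges geometrically, and above it the problem is hard even without projection. The Huber and cross-entropy losses are hard at every positive discount factor.
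\end{abstract}

\section{Introduction}

A basic task in reinforcement learning is to estimate the value of a fixed policy. Temporal difference (TD) learning (Sutton, 1988) does so by regressing the prediction at each state on a target built from the prediction at the next state. The target moves with the parameters, so TD is generally not a gradient method. With linear features and on-policy data it nevertheless behaves like one. Tsitsiklis and Van Roy (1997) proved that it converges, Bhandari et al.\ (2018) obtained finite-time bounds, and Liu and Olshevsky (2021) explained the resemblance by showing that the mean TD update is a splitting of the gradient of a convex quadratic.

The resemblance extends to variance reduction. For a finite dataset, Du et al.\ (2017) applied SVRG (Johnson and Zhang, 2013) to a saddle-point form of the problem. Mustafin, Olshevsky and Paschalidis (2024) applied it directly to the TD update. They showed that on a \emph{balanced} dataset, meaning a trajectory that ends where it starts, TD-SVRG has the same complexity as SVRG on a convex problem.

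These results concern the squared loss, and many other updates are in use. Examples are the Huber loss (Mnih et al., 2015), asymmetric losses (Mihatsch and Neuneier, 2002), cross-entropy (Farebrother et al., 2024), rescaled targets (Pohlen et al., 2018) and optimal stopping targets (Tsitsiklis and Van Roy, 1999). Their theory consists mainly of sufficient conditions for convergence. Asadi et al.\ (2023) give such conditions for convex losses. Tamar et al.\ (2013) give one for robust targets, together with an example of divergence. Patterson et al.\ (2023) note that the fixed points of the Huber update are not understood, and propose a different objective.

\subsection{Motivation and Contribution}

The theory of SVRG is not tied to the squared loss. It is therefore natural to ask how far the analogy between TD and convex optimization reaches. Examples of divergence do not answer this question, because they concern one algorithm. Off-policy linear TD diverges (Baird, 1995), yet its fixed point is found efficiently by LSTD (Bradtke and Barto, 1996) or gradient TD (Sutton et al., 2009). One might hope for a similar repair whenever gradient splitting fails.

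We show that, for nonlinear rules that bootstrap, no such repair exists unless PPAD is tractable. PPAD (Papadimitriou, 1994) is the class for which computing Brouwer fixed points and Nash equilibria is complete. Table~\ref{tab} lists the consequences for common rules.

\begin{table}[h]
\centering
\caption{Complexity of finding a fixed point of projected TD on a balanced dataset with linear features. Here $a$ and $b$ are the extreme slopes of the nonlinearity. For every other $\gamma\in[0,1)$ the problem is PPAD-hard.}
\label{tab}
\begin{tabular}{ll}
\toprule
Update rule & Polynomial time when\\
\midrule
Squared loss; optimal stopping & always\\
Convex loss of the TD error & $\gamma\le 2\sqrt{ab}/(a+b)$\\
\quad expectile loss with level $\tau$ & $\gamma\le2\sqrt{\tau(1-\tau)}$\\
\quad Huber loss; log-cosh loss & $\gamma=0$\\
Output nonlinearity with its matching loss & $\gamma\le 2\sqrt{ab}/(a+b)$\\
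\quad sigmoid with cross-entropy & $\gamma=0$\\
Rescaled target & $\gamma\le a/b$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are as follows.
\begin{itemize}
\item We classify all scalar update rules satisfying two mild assumptions (Theorem~\ref{main}). A rule is tractable if it is affine, does not bootstrap, or is \emph{dissipative}, a nonlinear form of gradient splitting. Every other rule is PPAD-hard.
\item For convex losses, the guarantee of TD-SVRG extends to all discount factors below the threshold (Theorem~\ref{svrg}). Above it, each individual loss is hard even without projection and with one nonzero feature per state (Theorem~\ref{free}).
\item On arbitrary sets of transitions the dissipative class disappears, and only the other two remain tractable (Corollary~\ref{unbal}).
\item Hardness persists under i.i.d.\ and Markovian sampling from a chain that mixes in constant time (Corollary~\ref{online}).
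\end{itemize}

In short, the telescoping argument behind TD-SVRG marks the boundary of what any algorithm can guarantee. The positive results adapt standard arguments, and the main contribution is the converse. Its form recalls the dichotomy of Schaefer (1978) for satisfiability. PPAD-hardness is known for other learning problems without a potential, such as constrained min-max optimization (Daskalakis et al., 2021). There the objective is part of the input, whereas here the rule is fixed and only the data vary.

\section{Problem formulation}

Fix a policy, so that the states form a Markov chain. Each state has a feature vector $\phi(s)\in\R^d$ with $\|\phi(s)\|\le1$; unmarked norms are Euclidean. Each transition has a label $\xi$, consisting of its reward and any other data the update uses. A dataset is a trajectory $s_1,\dots,s_{N+1}$ with labels $\xi_1,\dots,\xi_N$, and we write $\phi_t=\phi(s_t)$. It is \emph{balanced} if $s_{N+1}=s_1$.

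An \emph{update rule} is a family of functions $G_\xi:\R^2\to\R$. It defines the updates and the mean-path update
\[
g_t(\theta)=-G_{\xi_t}(\phi_t^T\theta,\ \phi_{t+1}^T\theta)\,\phi_t,
\qquad
\bar g(\theta)=\frac1N\sum_{t=1}^N g_t(\theta).
\]
One may think of $G_\xi(u,v)$ as the derivative of a loss in the current prediction $u$ when the next prediction is $v$. The discount factor $\gamma\in[0,1)$ is part of the rule. TD(0) is $G_r(u,v)=u-r-\gamma v$. Optimal stopping replaces $v$ by $\max(v,z)$, where the payoff $z$ is part of the label.

\begin{assumption}\label{reg}
\textbf{(Regularity)} There is $L$ such that $|G_\xi(u,v)-G_\xi(u',v')|\le L(|u-u'|+|v-v'|)$ for all arguments and labels. Each $G_\xi$ is continuously differentiable outside a closed set of measure zero.
\end{assumption}

\begin{assumption}\label{learn}
\textbf{(A nonzero value can be learned)} There are a label $\xi_0$ and a number $u_0\ne0$ such that $(u-u_0)G_{\xi_0}(u,0)>0$ for all $u\neq u_0$.
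\end{assumption}

Assumption~\ref{learn} says that repeating some terminal transition drives the prediction toward a nonzero value.

Three families of rules satisfy both assumptions. Let $h:\R\to\R$ be nondecreasing, Lipschitz, and continuously differentiable outside a closed null set. Put $a=\inf h'$ and $b=\sup h'$, taken outside that set.
\begin{itemize}
\item The \emph{loss rule} is $G_r(u,v)=-h(r+\gamma v-u)$ with $r\in\R$. Here $h$ is the derivative of a convex loss, and $xh(x)>0$ for $x\ne0$.
\item The \emph{link rule} is $G_r(u,v)=h(u)-r-\gamma h(v)$. Here $h$ is strictly increasing and $r$ ranges over an open interval containing $(1-\gamma)h(0)$. The sigmoid with $r\in(0,1-\gamma)$ gives cross-entropy TD.
\item The \emph{rescaling rule} is $G_r(u,v)=u-h(r+\gamma h^{-1}(v))$ with $r\in\R$. Here $a>0$ and $h(0)=0$.
\end{itemize}

A general $\bar g$ need not have a zero. We therefore use the projection $\Pi_R$ onto the ball of radius $R$, as is common in the analysis of TD. The problem $\TDFP(G)$ is the following. Given a balanced dataset with rational features, and positive integers $R$ and $1/\epsilon$ in unary, find $\theta$ with
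\begin{equation}\label{res}
\|\theta-\Pi_R(\theta+\bar g(\theta))\|\le\epsilon .
\end{equation}
A solution always exists by Brouwer's theorem.

Finally, let $A=\frac1N\sum_t\phi_t(\phi_t-\gamma\phi_{t+1})^T$, and let $\lambda_A$ be the smallest eigenvalue of $(A+A^T)/2$. When $\bar g$ has a unique zero $\theta^*$, we write $f(\theta)=(\theta-\theta^*)^TA(\theta-\theta^*)$.

\section{The TD-SVRG algorithm}

The algorithm of Mustafin et al.\ (2024) can be run with any rule. Its parameters are a learning rate $\alpha$ and an epoch length $M$. Epoch $m$ starts from $\theta_0=\tilde\theta=\tilde\theta_{m-1}$ and computes $\bar g(\tilde\theta)$. For $k=1,\dots,M$ it draws $t$ uniformly from $\{1,\dots,N\}$ and sets
\[
\theta_k=\theta_{k-1}+\alpha\big(g_t(\theta_{k-1})-g_t(\tilde\theta)+\bar g(\tilde\theta)\big).
\]
Its output $\tilde\theta_m$ is a uniformly chosen member of $\theta_0,\dots,\theta_{M-1}$.

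For TD(0) on a balanced dataset, they prove that $\alpha=1/8$ and $M=16/\lambda_A$ contract $\E f$ by a factor $2/3$ per epoch. The total cost is $\mathcal O((N+1/\lambda_A)\log(1/\epsilon))$ updates.

\section{Outline of the Analysis}

For TD(0), gradient splitting rests on the identity
\[
x(x-\gamma y)=(1-\gamma)x^2+\tfrac\gamma2(x-y)^2+\tfrac\gamma2(x^2-y^2),
\]
where $x$ and $y$ are the changes in the current and next predictions. The first two terms are nonnegative, and the third telescopes along a balanced dataset. We extract this property. Call a rule \emph{dissipative} if there is a function $S:\R^2\to\R$ such that
\begin{equation}\label{diss}
(u-u')\big(G_\xi(u,v)-G_\xi(u',v')\big)\ \ge\ S(u,u')-S(v,v')
\qquad\text{for all }\xi,u,u',v,v'.
\end{equation}
The name, and the construction of $S$ in the next lemma, come from Willems (1972).

\begin{lemma}\label{cyc}
The following are equivalent.
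\begin{enumerate}
\item[(i)] The rule is dissipative.
\item[(ii)] Every finite cyclic sequence $(\xi_t,u_t,u_t')$ satisfies
\begin{equation}\label{cycsum}
\sum_t(u_t-u_t')\big(G_{\xi_t}(u_t,u_{t+1})-G_{\xi_t}(u_t',u_{t+1}')\big)\ge0 .
\end{equation}
\item[(iii)] On every balanced dataset, $(\theta-\theta')^T(\bar g(\theta)-\bar g(\theta'))\le0$ for all $\theta,\theta'$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

Our main observation is that a single violation of \eqref{cycsum}, however small, can be amplified without limit. Trajectories through a common state can be concatenated, so up to scaling their mean updates form a convex cone. A violating cycle supplies a linear term of the unstable sign, and bootstrapping supplies a one-way coupling between two coordinates. Together with the stable terms, these approximate every matrix. A non-affine rule also supplies one nonlinear function $H$. We have no control over $H$, but the next lemma shows that any $H$ is enough.

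\begin{lemma}\label{core}
Let $H:\R\to\R$ be Lipschitz and not affine. There are $\eta\in(0,1)$, a positive integer $K$, and a polynomial-time map from instances of a PPAD-complete problem to systems
\[
\Psi(x)=Bx+\zeta+\sum_{j\in J}H(x_j)e_j,\qquad x\in\R^n,\quad J\subseteq\{1,\dots,n\},
\]
with the following properties. The entries of $B$ and $\zeta$ come from a fixed finite set, and $B$ has a bounded number of nonzero entries in each row and column. If
\begin{equation}\label{approx}
\|\Psi(x)+\lambda x\|_\infty\le\eta(1+\|x\|_\infty)
\end{equation}
for some $\lambda\ge0$, then $\|x\|_\infty\le K$. If \eqref{approx} holds with $\lambda=0$, then a solution of the instance can be read from $x$ in polynomial time.
\end{lemma}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

The term $\lambda x$ represents the projection. Because the bound $K$ holds for all $\lambda$, we will be able to exclude solutions on the boundary of the ball.

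\section{Main results}

We first give the classification and apply it to the three families. We then treat convex losses without projection, unbalanced data, and online sampling.

\subsection{Classification in the finite sample setting}

A rule is \emph{affine} if every $G_\xi$ is affine. It is \emph{bootstrap-free} if no $G_\xi$ depends on $v$.

\begin{theorem}\label{main}
Let $G$ satisfy Assumptions~\ref{reg} and~\ref{learn}.
\begin{enumerate}
\item[(i)] If $G$ is affine, bootstrap-free or dissipative, then $\TDFP(G)$ can be solved with a number of arithmetic operations and evaluations of $G$ that is polynomial in $N$, $d$, $R$, $\|\bar g(0)\|$ and $1/\epsilon$.
\item[(ii)] Otherwise $\TDFP(G)$ is PPAD-hard. This holds even for instances whose labels come from a fixed finite set and for which $\bar g$ has a zero in the interior of the ball.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{appC}.
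\end{proof}

The three tractable cases are linear algebra, smooth optimization and monotone equations. Part (ii) applies to every method that seeks these fixed points, whether it uses variance reduction, target networks, momentum or gradient corrections.

\subsection{Thresholds for common rules}

Write $\gamma^*=2\sqrt{ab}/(a+b)$. This is the constant from the Kantorovich inequality.

\begin{proposition}\label{thr}
A loss rule or link rule is dissipative if and only if $\gamma\le\gamma^*$. A rescaling rule is dissipative if and only if $\gamma\le a/b$. Above these thresholds, $\TDFP(G)$ is PPAD-hard. The optimal stopping rule is always dissipative.
\end{proposition}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

For example, the expectile loss with level $0.7$ is hard for $\gamma\ge0.92$. With level $0.9$ it is hard for $\gamma>0.6$.

\subsection{Convex losses without projection}

For a loss rule, put
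\[
\rho=\frac{a+b}2-\frac{b-a}{2\sqrt{1-\gamma^2}} .
\]
This number has the same sign as $\gamma^*-\gamma$.

\begin{theorem}\label{svrg}
Consider a loss rule with $\gamma<\gamma^*$ and a balanced dataset with $\lambda_A>0$. Then $\bar g$ has a unique zero, and TD-SVRG with $\alpha=\rho/(8b^2)$ and $M=\lceil16b^2/(\rho^2\lambda_A)\rceil$ satisfies
\[
\E f(\tilde\theta_m)\le(2/3)^m f(\tilde\theta_0).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{appD}.
\end{proof}

Taking $a=b=1$ recovers the balanced case of Mustafin et al.\ (2024), with the same constants.

\begin{theorem}\label{free}
Consider a loss rule with $\gamma>\gamma^*$. There is a constant $c_*>0$ such that it is PPAD-hard to find any $\theta\in\R^d$ with $\|\bar g(\theta)\|\le c_*/N$. This holds even for balanced datasets such that:
\begin{enumerate}
\item[(i)] each feature vector has at most one nonzero entry;
\item[(ii)] all feature entries and rewards come from a fixed finite set of rationals;
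\item[(iii)] $\lambda_A\ge c_*/N$, and $\bar g$ has a zero $\theta^*$ with $\|\theta^*\|_\infty\le1/c_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{appE}.
\end{proof}

On these datasets TD-SVRG with the squared loss needs only $\mathcal O(N\log(1/\epsilon))$ updates. Changing the loss excludes every bound polynomial in $N$, $d$, $1/\lambda_A$ and $1/\epsilon$, unless PPAD is tractable.

\subsection{Unbalanced datasets}

Suppose now that a dataset may be any list of labelled transitions, as in off-policy learning.

\begin{corollary}\label{unbal}
Under Assumptions~\ref{reg} and~\ref{learn}, problem \eqref{res} on arbitrary lists of transitions is tractable, in the sense of Theorem~\ref{main}(i), if the rule is affine or bootstrap-free. Otherwise it is PPAD-hard.
\end{corollary}
\begin{proof}
See Appendix~\ref{appF}.
\end{proof}

Thus balance is what makes optimal stopping, or an expectile loss below its threshold, tractable.

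\subsection{Online sampling from the MDP}

In the online setting, $\bar g$ is the expected update under the stationary distribution of transitions.

\begin{corollary}\label{online}
The problems in Theorems~\ref{main}(ii) and~\ref{free} remain PPAD-hard, at inverse polynomial accuracy, when $\bar g$ is the stationary mean update of an explicitly given ergodic chain whose mixing time is bounded by a constant.
\end{corollary}
\begin{proof}
See Appendix~\ref{appF}.
\end{proof}

Such a chain can be simulated. A polynomial-time method for i.i.d.\ or Markovian samples would therefore give randomized polynomial-time algorithms for all of PPAD.

\section{Conclusions}

We classified scalar TD update rules by the complexity of their fixed points. For nonlinear rules that bootstrap, the nonlinear form \eqref{diss} of gradient splitting is sufficient for tractability, and it is necessary unless PPAD is tractable. For convex losses, the analogy between SVRG and TD-SVRG holds below an explicit discount factor and fails for every algorithm above it.

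These are worst-case statements about fixed points. They do not exclude fast convergence on particular environments, or efficient methods that aim at a different solution. Rules with vector outputs or eligibility traces are not covered.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

K. Asadi, S. Sabach, Y. Liu, O. Gottesman and R. Fakoor. TD convergence: an optimization perspective. \emph{NeurIPS}, 2023.

L. Baird. Residual algorithms: reinforcement learning with function approximation. \emph{ICML}, 1995.

J. Bhandari, D. Russo and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. \emph{COLT}, 2018.

S. Bradtke and A. Barto. Linear least-squares algorithms for temporal difference learning. \emph{Machine Learning} 22, 1996.

C. Daskalakis, S. Skoulakis and M. Zampetakis. The complexity of constrained min-max optimization. \emph{STOC}, 2021.

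A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. \emph{FOCS}, 2022. arXiv:2209.15149.

S. Du, J. Chen, L. Li, L. Xiao and D. Zhou. Stochastic variance reduction methods for policy evaluation. \emph{ICML}, 2017.

J. Farebrother et al. Stop regressing: training value functions via classification for scalable deep RL. \emph{ICML}, 2024.

W. Gander. Least squares with a quadratic constraint. \emph{Numerische Mathematik} 36, 1981.

K. Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks} 4, 1991.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NeurIPS}, 2013.

R. Liu and A. Olshevsky. Temporal difference learning as gradient splitting. \emph{ICML}, 2021.

O. Mihatsch and R. Neuneier. Risk-sensitive reinforcement learning. \emph{Machine Learning} 49, 2002.

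V. Mnih et al. Human-level control through deep reinforcement learning. \emph{Nature} 518, 2015.

A. Mustafin, A. Olshevsky and I. Ch. Paschalidis. Closing the gap between SVRG and TD-SVRG with gradient splitting. \emph{TMLR}, 2024. arXiv:2211.16237.

C. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. \emph{JCSS} 48, 1994.

A. Patterson, V. Liao and M. White. Robust losses for learning value functions. \emph{IEEE TPAMI} 45, 2023.

T. Pohlen et al. Observe and look further: achieving consistent performance on Atari. arXiv:1805.11593, 2018.

T. Schaefer. The complexity of satisfiability problems. \emph{STOC}, 1978.

R. Sutton. Learning to predict by the methods of temporal differences. \emph{Machine Learning} 3, 1988.

R. Sutton et al. Fast gradient-descent methods for temporal-difference learning with linear function approximation. \emph{ICML}, 2009.

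A. Tamar, H. Xu and S. Mannor. Scaling up robust MDPs by reinforcement learning. arXiv:1306.6189, 2013.

J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE TAC} 42, 1997.

J. Tsitsiklis and B. Van Roy. Optimal stopping of Markov processes. \emph{IEEE TAC} 44, 1999.

J. Willems. Dissipative dynamical systems, part I. \emph{Archive for Rational Mechanics and Analysis} 45, 1972.

}

\appendix

\section{Proofs of Lemma~\ref{cyc} and Proposition~\ref{thr}}\label{appA}

\subsection{Proof of Lemma~\ref{cyc}}

Summing \eqref{diss} around a cycle gives (ii). Substituting $u_t=\phi_t^T\theta$ and $u'_t=\phi_t^T\theta'$ in (ii) gives (iii). Applying (iii) with $\phi_t=e_t$ gives (ii).

Assume (ii). Regard the left side of \eqref{diss} as the cost of a step from $(u,u')$ to $(v,v')$. Let $S(u,u')$ be the infimum of the costs of finite labelled paths from $(u,u')$ to $(0,0)$. A step out of $(0,0)$ costs nothing, so each such path closes into a cycle of the same cost. Hence $0\le S<\infty$. Prepending one step to a path from $(v,v')$ proves \eqref{diss}. \qed

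\subsection{Proof of Proposition~\ref{thr}}

\begin{step}[Below the threshold]
Let $(x_t)$ be a cyclic sequence, and put $y_t=x_t-\gamma x_{t+1}$. Since $\sum_t x_t^2=\sum_t x_{t+1}^2$,
\begin{equation}\label{split}
\sum_t x_ty_t=\frac12\sum_t\big(y_t^2+(1-\gamma^2)x_t^2\big)\ \ge\ \sqrt{1-\gamma^2}\sum_t|x_ty_t|.
\end{equation}
For any numbers $m_t\in[a,b]$, it follows that
\begin{equation}\label{weighted}
\sum_t m_tx_ty_t\ \ge\ \frac{a+b}2\sum_tx_ty_t-\frac{b-a}2\sum_t|x_ty_t|\ \ge\ \rho\sum_tx_ty_t.
\end{equation}
Take $x_t=u_t-u_t'$. For the loss rule, the sum in \eqref{cycsum} is $\sum_t m_tx_ty_t$, where the $m_t$ are secant slopes of $h$. For the link rule it is $\sum_t m_tx_t(x_t-\gamma x_{t-1})$, which has the same form with time reversed. Both sums are nonnegative when $\gamma\le\gamma^*$.
\end{step}

\begin{step}[Above the threshold]
Let $\gamma>\gamma^*$. Then $a<b$ and $\gamma>0$, so the loss and link rules are neither affine nor bootstrap-free. There is $\kappa>1$ with $b(1-\gamma\kappa)+a\kappa(\kappa-\gamma)<0$: take $\kappa=\sqrt{b/a}$ if $a>0$, and any $\kappa>1/\gamma$ if $a=0$. We may therefore choose rationals $\kappa>1$, $r_a$ and $r_b$, with $h$ continuously differentiable near $r_a$ and $r_b$, such that
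\begin{equation}\label{neg}
h'(r_b)(1-\gamma\kappa)+h'(r_a)\kappa(\kappa-\gamma)<0 .
\end{equation}
In particular, $\gamma\kappa>1$ and $h'(r_b)>0$.

Consider a cycle of length two with $u-u'=(\delta,\kappa\delta)$. For the loss rule take $u'=0$ and rewards $(r_b,r_a)$. For the link rule take $u'=(r_b,r_a)$. As $\delta\to0$, the sum in \eqref{cycsum} divided by $\delta^2$ tends to the left side of \eqref{neg}. Thus neither rule is dissipative, and Theorem~\ref{main} applies.
\end{step}

\begin{step}[Nonlinear targets]
Suppose $G_\xi(u,v)=u-T_\xi(v)$, with every $T_\xi$ being $1$-Lipschitz. The sum in \eqref{cycsum} is then at least $\sum_t(x_t^2-|x_tx_{t+1}|)\ge0$. This covers optimal stopping, and rescaling with $\gamma\le a/b$.

For rescaling, $T_r'(h(z))=\gamma h'(r+\gamma z)/h'(z)$. If $\gamma>a/b$, this exceeds $1$ for suitable $z$ and $r$, so a cycle of length one violates \eqref{cycsum}. This $T_r$ is not affine. Indeed, if it had constant slope, comparing Lipschitz constants in $h(r+\gamma z)=T_r(h(z))$ would force that slope to be $\gamma$. Theorem~\ref{main} applies again. \qed
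\end{step}

\section{Proof of Lemma~\ref{core}}\label{appB}

We use two published results.

The first concerns \textsc{Pure-Circuit}. An instance is a circuit, possibly with cycles, and a solution assigns each node a value in $\{0,1,\bot\}$ subject to these gate constraints:
\begin{itemize}
\item NOT: an input in $\{0,1\}$ forces the opposite output.
\item NOR: two inputs equal to $0$ force output $1$, and any input equal to $1$ forces output $0$.
\item PURIFY: at least one of the two outputs lies in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both.
\end{itemize}
The problem is PPAD-complete even if each node is the output of exactly one gate and an input of exactly one gate (Deligkas et al., 2022, Corollary 2.3).

The second is due to Hornik (1991, Theorem 5). If $D:\R\to\R$ is continuous, bounded and nonconstant, then the only finite signed measure that annihilates every function $t\mapsto D(\mu t+\nu)$, for $\mu,\nu\in\R$, is zero.

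\begin{step}[A threshold function built from $H$]
Let $\Lambda=1+\mathrm{Lip}(H)$. For $\lambda\ge0$, the map $z\mapsto(\Lambda+\lambda)z+H(z)$ has secant slopes at least $1$. Its inverse $Q_\lambda$ is therefore $1$-Lipschitz, and $Q_\lambda(H(0))=0$.

The function $Q_0$ is continuous and not affine. Hence $D(t)=Q_0(t+\Delta)-Q_0(t)$ is nonconstant for some $\Delta$. It is bounded by $|\Delta|$. By Hornik's theorem, no nonzero finite signed measure annihilates all the functions $D(\mu t+\nu)/(1+|t|)$. By the Hahn--Banach and Riesz theorems, their span is dense in $C_0(\R)$.

Let $T$ equal $0$ on $(-\infty,-0.1]$, equal $1$ on $[0.1,\infty)$, and be linear in between. Approximating $T(t)/(1+|t|)$ gives finitely many constants $\omega_k,\mu_k,\nu_k$ such that
\begin{equation}\label{ua}
\Big|\sum_k\omega_kD(\mu_kt+\nu_k)-T(t)\Big|\le\frac{1+|t|}{100}\qquad\text{for all }t\in\R.
\end{equation}
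\end{step}

\begin{step}[The system]
Give each node $i$ a variable $y_i$ and an affine form $\ell_i(y)$, determined by the gate whose output is $i$:
\begin{itemize}
\item for NOT with input $j$, the form is $0.5-y_j$;
\item for NOR with inputs $j,j'$, it is $0.5-y_j-y_{j'}$;
\item for the two outputs of PURIFY with input $j$, the forms are $y_j-0.3$ and $y_j-0.7$.
\end{itemize}
Add variables $z_{ik}^0$ and $z_{ik}^1$, and let $x=(y,z)$. Define
\begin{align*}
\Psi_{y_i}(x)&=y_i-\sum_k\omega_k(z^1_{ik}-z^0_{ik}),\\
\Psi_{z^\sigma_{ik}}(x)&=\Lambda z^\sigma_{ik}+H(z^\sigma_{ik})-\big(\mu_k\ell_i(y)+\nu_k+\sigma\Delta\big),\qquad\sigma\in\{0,1\}.
\end{align*}
This system has the stated form and sparsity.
\end{step}

\begin{step}[Boundedness]
Assume \eqref{approx}, and let $e=\eta(1+\|x\|_\infty)$. The $z$ coordinates give
\begin{equation}\label{zb}
\big|z^\sigma_{ik}-Q_\lambda(\mu_k\ell_i(y)+\nu_k+\sigma\Delta)\big|\le e.
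\end{equation}
Thus $|z^1_{ik}-z^0_{ik}|\le|\Delta|+2e$, and the $y$ coordinates give
\[
(1+\lambda)|y_i|\le e+(|\Delta|+2e)\sum_k|\omega_k|.
\]
Substitute this into \eqref{zb} and use $|Q_\lambda(t)|\le|t-H(0)|$. We obtain $\|x\|_\infty\le C_1(1+e)$ for a positive integer $C_1$ independent of $\lambda$, $\eta$ and the circuit. If $\eta\le1/(2C_1)$, then $\|x\|_\infty\le K:=4C_1$.
\end{step}

\begin{step}[Decoding]
Decrease $\eta$ so that $(1+2\sum_k|\omega_k|)\eta(1+K)\le1/100$, and let $\lambda=0$. Since $|\ell_i(y)|\le1+2\|y\|_\infty$, equations \eqref{ua} and \eqref{zb} give
\[
|y_i-T(\ell_i(y))|\le\frac{3+2\|y\|_\infty}{100}.
\]
As $0\le T\le1$, this implies $\|y\|_\infty\le1.1$, and then $|y_i-T(\ell_i(y))|<0.1$. In particular, $y_i>-0.1$.

Assign node $i$ the value $0$ if $y_i\le0.1$, the value $1$ if $y_i\ge0.9$, and $\bot$ otherwise. Then $\ell_i\ge0.1$ forces the value $1$, and $\ell_i\le-0.1$ forces the value $0$.

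For NOT and NOR, inputs all equal to $0$ give $\ell_i\ge0.3$, and an input equal to $1$ gives $\ell_i\le-0.3$. For PURIFY, input $0$ makes both forms at most $-0.2$, and input $1$ makes both at least $0.2$. For any input, one of the two forms has absolute value at least $0.2$. All gates are satisfied. \qed
\end{step}

\section{Proof of Theorem~\ref{main}}\label{appC}

The map $\bar g$ is $2L$-Lipschitz. Call $(\theta,\lambda)$ \emph{admissible} if $\|\theta\|\le R$, $\lambda\ge0$, and $\lambda=0$ unless $\|\theta\|=R$. For an admissible pair, $\theta=\Pi_R(\theta+\lambda\theta)$. Hence the residual in \eqref{res} is at most $\|\bar g(\theta)-\lambda\theta\|$.

Conversely, let $\hat\theta$ satisfy \eqref{res}, and put $\theta=\Pi_R(\hat\theta+\bar g(\hat\theta))$. Then $\hat\theta+\bar g(\hat\theta)-\theta=\lambda\theta$ for an admissible pair, and
\begin{equation}\label{kkt}
\|\theta-\hat\theta\|\le\epsilon,\qquad\|\bar g(\theta)-\lambda\theta\|\le(1+2L)\epsilon.
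\end{equation}

\subsection{Tractable rules}

\emph{Affine rules.} An exact solution has a multiplier $\lambda\in[0,2L+\|\bar g(0)\|/R]$. Minimize $\|\bar g(\theta)\|$ over the ball. Also minimize $\|\bar g(\theta)-\lambda\theta\|$ over the sphere for each $\lambda$ in a grid of this interval with spacing $\epsilon/(2R)$. These are least squares problems with one norm constraint, solvable by a singular value decomposition and a scalar search (Gander, 1981). One of the minima is at most $\epsilon/2$.

\emph{Bootstrap-free rules.} Here $-\bar g$ is the gradient of a $2L$-smooth function whose oscillation on the ball is at most $2R(\|\bar g(0)\|+2LR)$. A projected gradient step of size $\alpha=1/(2L+1)$ decreases this function by at least $\alpha\epsilon^2/2$ whenever \eqref{res} fails.

\emph{Dissipative rules.} Put $\mu=\epsilon/(2R)$. By Lemma~\ref{cyc}, the map $\mu\theta-\bar g(\theta)$ is $\mu$-strongly monotone. The projected iteration for this map with step $\mu/(2L+\mu)^2$ is a contraction with factor $(1-\mu^2/(2L+\mu)^2)^{1/2}$. Its limit has residual at most $\mu R=\epsilon/2$. The residual is $(2+2L)$-Lipschitz, so polynomially many steps suffice.

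\subsection{All other rules}

Suppose $G$ belongs to none of the three classes. Throughout, constants depend only on $G$. Finitely many rational constants are built into the reduction, which never needs to evaluate $G$.

\begin{step}[Blocks]
Write $\theta=(\theta_0,x)\in\R\times\R^n$ and $x_0=2\theta_0/R$. Let $[w,\beta]$ denote a state with feature vector $(2\beta/R,w)$. Its prediction is $w^Tx+\beta x_0$, and we call $\beta$ its offset. Our features will have bounded norm. Dividing them by a constant, and multiplying $\theta$ and $R$ by it, restores $\|\phi\|\le1$ and changes $\bar g$ by a constant factor. We ignore this normalization.

A \emph{block} is a labelled path that starts and ends at $[0,0]$; we list only its interior states. Its \emph{field} is $-\sum_tg_t(\theta)$, summed over its transitions. A transition out of a state with $w=0$ contributes nothing to the $x$ coordinates of the field. Such transitions get the label $\xi_0$.

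Given blocks with positive rational weights, let $F=(F_0,F_x)$ be the weighted sum of their fields. Clear denominators, repeat each block accordingly, and concatenate. The result is a balanced dataset with $\bar g=-F/W$, where $W\le N$ is the weighted total length of the blocks.
\end{step}

\begin{step}[Linear blocks]\label{lin}
Fix labels $\xi_1,\dots,\xi_k$. Call $\beta\in\R^{k+1}$ \emph{regular} if each $G_{\xi_t}$ is continuously differentiable near $(\beta_t,\beta_{t+1})$, and let $(p_t,q_t)$ be its gradient there. The regular vectors form an open set of full measure.

Take bounded multiples $w_1,\dots,w_k$ of coordinate vectors, $w_{k+1}=0$, and a scale $c\in(0,1]$. Use the two blocks $([cw_t,\beta_t])_{t\le k+1}$ and $([-cw_t,\beta_t])_{t\le k+1}$, each with weight $1/(2c^2)$. With $P_t=x_0(\beta_t,\beta_{t+1})$ and $Z_t=(w_t^Tx,w_{t+1}^Tx)$, their contribution to $F_x$ is
\begin{equation}\label{linblock}
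\sum_{t=1}^kw_t\,\frac{G_{\xi_t}(P_t+cZ_t)-G_{\xi_t}(P_t-cZ_t)}{2c}
=\sum_{t=1}^kw_t(p_tw_t+q_tw_{t+1})^Tx+o(1)\|x\|_\infty .
\end{equation}
By continuity of the gradients, the $o(1)$ term tends to zero as $\delta\to0$, uniformly over all $c$, $x_0$ and $x$ with
\begin{equation}\label{near}
|x_0-1|\le\delta,\qquad c\|x\|_\infty\le\delta .
\end{equation}
\end{step}

\begin{step}[Every matrix entry is available]\label{entries}
We obtain three kinds of matrix in \eqref{linblock}.

\emph{A negative multiple of $e_ie_i^T$.} By Lemma~\ref{cyc}, some cycle violates \eqref{cycsum}. Repeat it many times and redirect the last step to $(0,0)$. This gives a path $(u_t,u_t')_{t\le k+1}$ of negative cost. Put $\chi=u-u'$, so that $\chi_{k+1}=0$, and define
\[
U(\beta)=\sum_{t\le k}\chi_tG_{\xi_t}(\beta_t,\beta_{t+1}).
\]
Then $U$ is Lipschitz and $U(u'+\chi)<U(u')$. Its derivative in direction $\chi$ must be negative at some regular point. Otherwise, by Fubini's theorem, $U$ would be nondecreasing along almost every line in that direction, and by continuity along all of them. This derivative is $\sum_t\chi_t(p_t\chi_t+q_t\chi_{t+1})$, so we take $w_t=\chi_te_i$.

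\emph{A positive multiple of $e_ie_i^T$.} Apply the same argument to the one-step path from $(u_0+1,u_0-1)$ to $(0,0)$ with label $\xi_0$. Its cost is positive by Assumption~\ref{learn}.

\emph{A coupling.} Some $G_\xi$ depends on $v$, so $\partial_vG_\xi\ne0$ on a nonempty open set. Take $k=2$, both labels equal to $\xi$, and a regular $\beta$ with $q_1\ne0$. The choice $w_1=e_i$, $w_2=\pm e_j$ gives
\[
p_1e_ie_i^T\pm q_1e_ie_j^T+p_2e_je_j^T.
\]

All these conditions are open, so $\beta$ and $\chi$ may be taken rational. The first two kinds of matrix cancel the diagonal terms of the third. Hence every real multiple of $e_ie_j^T$ is a nonnegative combination of at most three available matrices, involving only coordinates $i$ and $j$.
\end{step}

\begin{step}[Constant and nonlinear blocks]
The block with the single state $[\pm c^2e_i,0]$, label $\xi_0$ and weight $c^{-2}$ contributes $\pm e_iG_{\xi_0}(\pm c^2x_i,0)$. Under \eqref{near} this equals $\pm e_i(G_{\xi_0}(0,0)+\mathcal O(\delta))$. Moreover $G_{\xi_0}(0,0)\neq0$, because $u_0\ne0$.

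To obtain a nonlinearity, suppose first that some $H=G_\xi(\cdot,\beta)$ is not affine. By continuity we may take $\beta$ rational. The block $[e_j,0],[0,\beta]$, with label $\xi$ between these states, contributes $e_j(H(x_j)+\mathcal O(\delta))$ to $F_x$.

Otherwise every $G_\xi$ is affine in $u$ for fixed $v$. The Lipschitz condition forces the coefficient of $u$ to be independent of $v$. Since the rule is not affine, some $G_\xi(0,\cdot)$ is not affine. The block $[e_j,0],[e_j,0]$ with labels $\xi$ then contributes $e_jH(x_j)$, where $H(z)=G_\xi(z,z)+G_\xi(z,0)$ is not affine.
\end{step}

\begin{step}[Assembly]\label{assemble}
Apply Lemma~\ref{core} to this $H$. Use linear blocks for the entries of $B$, constant blocks for the entries of $\zeta$, and one nonlinear block for each $j\in J$. The required coefficients come from a finite set, and each coordinate of $x$ meets a bounded number of blocks. Replace the coefficients by sufficiently close rationals, and then fix a sufficiently small rational $\delta\le1/2$. We get
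\begin{equation}\label{real}
\|F_x(\theta)-\Psi(x)\|_\infty\le\tfrac\eta2(1+\|x\|_\infty)\qquad\text{whenever \eqref{near} holds.}
\end{equation}
Neither the coefficients nor $\delta$ depend on $c$, $R$ or the circuit.
\end{step}

\begin{step}[Fixing the offsets]
Set $R=2Kn$ and $c=1/\lceil R/\delta\rceil$. On the ball we then have $c\|x\|_\infty\le\delta$ and $|x_0|\le2$. The field built so far has norm at most $E$ on the ball, where $E\ge1$ is a polynomial in $n$.

Choose a rational $\beta_0\neq0$ with $|u_0/\beta_0-1|\le\delta/2$. Add the block with the single state $[0,\beta_0]$ and weight $\Omega$. It changes only $F_0$, by
\[
(2\Omega/R)\,\beta_0\,G_{\xi_0}(\beta_0x_0,0).
\]
On the compact set $\{|x_0|\le2,\ |x_0-1|\ge\delta\}$ this term has the sign of $x_0-1$, by Assumption~\ref{learn}. Choose a polynomially large integer $\Omega$ so that its magnitude there is at least $5E$.

Let $(\theta,\lambda)$ be admissible with $\|F(\theta)+\lambda\theta\|\le\eta/4$. If $x_0\ge1+\delta$, then $F_0+\lambda\theta_0\ge4E$, which is impossible. If $x_0\le1-\delta$, then $F_0\le-4E$, so $\lambda\theta_0\ge3E$. In that case $\|\theta\|=R$ and $0<\theta_0\le R/2$, whence $\|x\|\ge\theta_0$. This gives $\|F_x+\lambda x\|\ge3E-E$, which is also impossible. Therefore \eqref{near} holds.
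\end{step}

\begin{step}[Decoding]
For such a pair, \eqref{real} and Lemma~\ref{core} give $\|x\|_\infty\le K$. Then
\[
\|\theta\|^2\le(3R/4)^2+nK^2<R^2.
\]
So $\lambda=0$ and $\|\Psi(x)\|_\infty\le\frac{3\eta}4(1+\|x\|_\infty)$. In particular, the exact solution given by Brouwer's theorem is an interior zero of $\bar g$.

The dataset has polynomial size. Take $\epsilon$ to be a sufficiently small constant multiple of $1/N$. By \eqref{kkt}, every solution $\hat\theta=(\hat\theta_0,\hat x)$ of \eqref{res} lies within $\epsilon$ of the first member of such a pair. Since $\Psi$ has a bounded Lipschitz constant, $\hat x$ satisfies \eqref{approx} with $\lambda=0$. It therefore yields a solution of the circuit. \qed
\end{step}

\section{Proof of Theorem~\ref{svrg}}\label{appD}

Apply \eqref{weighted} with $x_t=\phi_t^T(\theta-\theta')$. It gives
\[
-(\theta-\theta')^T(\bar g(\theta)-\bar g(\theta'))\ge\rho\,(\theta-\theta')^TA(\theta-\theta').
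\]
Thus $-\bar g$ is Lipschitz and strongly monotone, and it has a unique zero $\theta^*$. With $\theta'=\theta^*$, equation \eqref{split} also gives
\[
\frac1N\sum_t\|g_t(\theta)-g_t(\theta^*)\|^2\le\frac{b^2}N\sum_ty_t^2\le2b^2f(\theta).
\]

The rest follows Johnson and Zhang (2013) and Mustafin et al.\ (2024). The direction of an inner step is $g_t(\theta_{k-1})-g_t(\theta^*)$ minus the centered version of $g_t(\tilde\theta)-g_t(\theta^*)$. Its mean is $\bar g(\theta_{k-1})$, and its second moment is at most $4b^2(f(\theta_{k-1})+f(\tilde\theta))$. Since $4\alpha^2b^2=\alpha\rho/2$, conditionally on the past we have
\[
\E\|\theta_k-\theta^*\|^2\le\|\theta_{k-1}-\theta^*\|^2-\tfrac32\alpha\rho f(\theta_{k-1})+\tfrac12\alpha\rho f(\tilde\theta).
\]
Summing over the epoch and using $\|\tilde\theta-\theta^*\|^2\le f(\tilde\theta)/\lambda_A$ gives
\[
\tfrac32\alpha\rho M\,\E f(\tilde\theta_m)\le\big(\lambda_A^{-1}+\tfrac12\alpha\rho M\big)\E f(\tilde\theta_{m-1}).
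\]
The claim follows because $\alpha\rho M\ge2/\lambda_A$. \qed

\section{Proof of Theorem~\ref{free}}\label{appE}

We reuse the construction of Appendix~\ref{appC} through Step~\ref{assemble}, and add blocks that play the role of the projection.

For a loss rule, $G_r(u+\beta,v+\beta')=G_{r+\gamma\beta'-\beta}(u,v)$. Offsets can therefore be absorbed into the rewards, and the coordinate $\theta_0$ is not needed. The conditions in Step~\ref{entries} are open, so we take these rewards to be rational. We use reward $1$ in the constant blocks. We use reward $0$ in the nonlinear blocks, so that $H(z)=-h(-z)$. The resulting field $F$ on $\R^n$ satisfies \eqref{real} whenever $c\|x\|_\infty\le\delta$. The scale $c$ will be chosen last.

Write $h_r(z)=\frac12(h(r+z)-h(r-z))$. This function is odd and nondecreasing.

\begin{step}[Growth of $F$]
For each $r$ there is $C_r$ such that $h_r(z)\le C_rh_{r_b}(2z)$ for all $z\ge0$, where $r_b$ is as in \eqref{neg}. For $z\ge|r-r_b|$, this follows from $[r-z,r+z]\subseteq[r_b-2z,r_b+2z]$. For smaller $z$, it follows from $h_r(z)\le bz$ and $h'(r_b)>0$.

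The linear blocks add to $F_i$ a bounded number of terms. Each is a bounded multiple of $h_r(c\psi^Tx)/c$, with $\|\psi\|_1$ bounded and $r$ in a finite set. The other blocks add nondecreasing functions of $x_i$ whose values at $0$ are bounded. Hence there are positive integers $C_2$ and $C_3$, independent of $c$, such that
\begin{equation}\label{growth}
\operatorname{sign}(x_i)F_i(x)\ge-C_2\big(1+P(\|x\|_\infty)\big),
\qquad\text{where }P(z)=\frac{h_{r_b}(C_3cz)}{C_3c\,h'(r_b)}.
\end{equation}
The field $e_iP(x_i)$ is itself produced by the two one-state blocks with features $\pm C_3ce_i$ and reward $r_b$, suitably weighted.
\end{step}

\begin{step}[A block that is unstable only near zero]
Take the features $e_i,\kappa e_i,e_i,\dots,\kappa e_i,e_i$, with $k$ occurrences of $\kappa e_i$, together with their negatives as a second block. Use reward $r_b$ on steps from $\pm e_i$ to $\pm\kappa e_i$, and reward $r_a$ elsewhere. The field is a positive multiple of $e_iV(x_i)$, where
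\[
V(z)=k\big[\kappa\,h_{r_a}((\kappa-\gamma)z)-h_{r_b}((\gamma\kappa-1)z)\big]+h_{r_a}(z).
\]
By \eqref{neg}, $V'(0)<0$ for large $k$, and we fix such a $k$.

We have $\kappa-\gamma>\gamma\kappa-1>0$. For large $z$, the interval $r_a\pm(\kappa-\gamma)z$ therefore contains the interval $r_b\pm(\gamma\kappa-1)z$. Since $\kappa>1$, there is $X_0$ such that $V(z)\ge0$ for $z\ge X_0$.

Put $s(z)=V(z)/(|V'(0)|z)$ and $s(0)=-1$. The function $s$ is even, continuous and bounded, and it is nonnegative for $|z|\ge X_0$. Scaling the features by $c'>0$ and adjusting the weight produces the field $e_ix_is(c'x_i)$.
\end{step}

\begin{step}[Averaging over scales]
Let $\tau=\eta/(32C_2)$. Choose $z_1\in(0,X_0)$ such that $|1+s(z)|\le\tau/2$ for $|z|\le z_1$. Put $c_0=z_1/K$ and
\[
\bar s(z)=\frac1Y\int_0^Ys(c_0e^{-t}z)\,dt.
\]
For a sufficiently large constant $Y$, the following hold:
\begin{enumerate}
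\item[(a)] $|1+\bar s(z)|\le\tau$ for $|z|\le K$;
\item[(b)] $1+\bar s(z)\ge-\tau$ for all $z$;
\item[(c)] $|z|\,|\bar s(z)-\bar s(m)|\le\tau m$ whenever $|z|\le m$.
\end{enumerate}
Property (a) follows from the choice of $c_0$. For (b), the integrand is below $-1-\tau/2$ only for $t$ in an interval of length at most $\log(X_0/z_1)$. For (c), shifting the interval of integration gives $|\bar s(z)-\bar s(m)|\le2\|s\|_\infty Y^{-1}\log(m/|z|)$, and $|z|\log(m/|z|)\le m$.

Let $X=\max(4,X_0e^Y/c_0)$. For $|z|\ge X$, the integrand defining $\bar s(z)$ is nonnegative. Now fix a rational $c>0$ so small that $cX\le\delta$ and $|P(z)-z|\le\tau|z|$ for $|z|\le X$. Define
\[
\tilde F_i(x)=F_i(x)+2C_2\big(P(x_i)+x_i\bar s(x_i)\big).
\]

To realize this field by finitely many blocks, replace the integral by a Riemann sum with rational scales in $[c_0e^{-Y},c_0]$. Round the new block weights to positive rationals, rounding the weight of $P$ upward. Do this so finely that the resulting field $\hat F$ satisfies $\|\hat F-\tilde F\|_\infty\le\eta/8$ on $[-X,X]^n$. None of these choices depends on the circuit.
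\end{step}

\begin{step}[Every approximate zero decodes]
Let $m=\|x\|_\infty$. Suppose $m\ge X$ and $|x_i|=m$. Then $P(m)\ge P(X)\ge2$, and \eqref{growth} gives
\begin{equation}\label{out}
\operatorname{sign}(x_i)\hat F_i(x)\ge C_2(P(m)-1)\ge1.
\end{equation}

Now suppose $\|\hat F(x)\|_\infty\le\eta/8$. By \eqref{out}, $m<X$. Put $\lambda=2C_2\max(0,1+\bar s(m))$. By (b), (c) and the choice of $c$,
\[
\|\tilde F(x)-F(x)-\lambda x\|_\infty\le6C_2\tau m=\tfrac3{16}\eta m.
\]
Combining this with \eqref{real} gives
\[
\|\Psi(x)+\lambda x\|_\infty\le\tfrac\eta4+\tfrac\eta2(1+m)+\tfrac3{16}\eta m .
\]
Lemma~\ref{core} now yields $m\le K$, and (a) yields $\lambda\le\eta/16$. Therefore $\|\Psi(x)\|_\infty\le\eta(1+m)$, and $x$ decodes to a solution of the circuit.

By \eqref{out} and the Poincar\'e--Miranda theorem, $\hat F$ has a zero. By the argument just given, this zero has sup norm at most $K$. The dataset has $N=\mathcal O(n)$ transitions and satisfies (i) and (ii). Its feature covariance matrix is diagonal with entries $\Omega(1/N)$. On a balanced dataset, $\lambda_A$ is at least $1-\gamma$ times the smallest of these entries. Finally $\|\hat F\|\le N\|\bar g\|$, up to the constant normalization of the features. The theorem follows for a sufficiently small $c_*$. \qed
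\end{step}

\section{Proofs of Corollaries~\ref{unbal} and~\ref{online}}\label{appF}

\emph{Corollary~\ref{unbal}.} The algorithms for affine and bootstrap-free rules do not use balance. The hardness proof uses the failure of dissipativity only to obtain a negative multiple of $e_ie_i^T$. Without balance, we may take a single transition in Step~\ref{lin}, with $q_1\ne0$, $w_1=e_i$ and $w_2=te_i$, and omit the transition out of its second state. Its matrix is $(p_1+tq_1)e_ie_i^T$, which is a negative multiple of $e_ie_i^T$ for a suitable rational $t$. \qed

\medskip
\emph{Corollary~\ref{online}.} Each hard dataset is a concatenation of blocks whose length is at most a constant $k$. Give each copy of a block its own interior states. From the zero state, let the chain stay put with probability $1/2$, and otherwise traverse a uniformly chosen block.

All transitions of the dataset then have the same stationary probability, and the added self-loop has zero update. The stationary mean update is therefore the mean update of the dataset multiplied by a number in $[1/2,1]$. Both reductions apply with $\epsilon$ halved.

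The chain is irreducible. From any state, it is at the zero state after $k$ steps with probability at least $2^{-k}$. By Doeblin's condition, it is ergodic and its mixing time is bounded by a constant. \qed

\end{document}
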